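\documentclass[12pt]{article}
\usepackage[sort]{natbib}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{The Exact Contraction Rate and Consistency Threshold of Bayesian Bridge Regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study linear regression with $n$ observations, $p$ predictors and $s$ nonzero coefficients under a bridge prior whose exponent is averaged over an interval $[k_1,k_2]$ with $k_1<1$. Xiang and Jones proved posterior consistency when $sp\,n^{\rho}\log^2 n=o(n)$, which forces $p=o(n)$. We allow any $p$ and show that, for well-conditioned designs, the best attainable squared contraction rate is
\[
\frac sn\cdot\frac{(ep/s)^{k_1/2}-1}{k_1},
\]
with constants that remain bounded as $k_1\to0$. A uniform prior on the exponent attains this rate with no restriction on the size of the coefficients. No hyperprior and no data-driven choice of the penalty parameters improves on it. Consistency is therefore possible if and only if the displayed quantity tends to zero, and the minimax rate is attainable if and only if $k_1=O\{1/\log(ep/s)\}$. We also treat unknown sparsity and unknown error precision.
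\end{abstract}

\section{Introduction}
The lasso, ridge regression and bridge regression \citep{ff93} all minimize
\[
\|Y-X\beta\|^2+\lambda\sum_{j=1}^p|\beta_j|^\alpha ,
\]
where $Y$ is an $n$-vector, $X$ is an $n\times p$ matrix and $\|\cdot\|$ is the Euclidean norm. Their Bayesian versions read the penalty as an exponential power prior \citep{pc08,psw14}. \citet{xj17} proposed to give $\alpha$ a uniform prior on $[k_1,k_2]$ and to base inference on the marginal posterior of $\beta$. Their Theorem~3, which builds on \citet{a13}, gives strong consistency of this posterior when $X$ has full column rank, the true coefficients are bounded, and the number $s$ of nonzero coefficients satisfies
\begin{equation}\label{eq:xj}
s\,p\,n^\rho\log^2n=o(n)\qquad\text{for some }\rho\in(0,1).
\end{equation}
\citet{my18} also obtained consistency for a bridge prior with $p<n$.

More is known about other priors when $p>n$. \citet{csv15} obtained the rate $\{s\log p/n\}^{1/2}$ for priors with point masses at zero. \citet{gvz20} reached the minimax rate $\{s\log(ep/s)/n\}^{1/2}$ \citep{rwy11} with a design-dependent model selection prior. For continuous priors, \citet{sl23} proved the rate $\{s\log p/n\}^{1/2}$ when the prior is sharply peaked and heavy tailed and the coefficients grow at most polynomially. In orthogonal designs with bounded coefficients, \citet{w26} obtained the sharp minimax risk for posterior means under several shrinkage priors.

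The picture for exponential power priors is incomplete. The posterior is suboptimal at $\alpha=1$ \citep{csv15,b16}. In nonparametric problems, \citet{adh21} and \citet{ace26} showed that rates improve as the exponent decreases. The latter paper is the closest in spirit to ours. It proves upper bounds for tempered posteriors and a lower bound for a series prior in white noise, and it obtains rates that are minimax up to logarithms by sending the exponent to zero logarithmically. We use that idea below. For sparse regression with unknown variance, \citet[Theorem~3.1]{kf21} state the rate $\{s\log p/n\}^{1/2}$ for $\alpha\le1/2$. Our lower bound shows that, with known variance and fixed $\alpha$, this rate cannot hold uniformly over bounded signals once $(p/s)^{\alpha/2}/\log p\to\infty$.

We determine what the bridge posterior can achieve when the exponent is at least $k_1$, for every $k_1\in[0,1)$. The answer is $r_{k_1}(s)$, where
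\begin{equation}\label{eq:rate}
r_k(s)^2=\frac sn\cdot\frac{(ep/s)^{k/2}-1}{k}\quad(k>0),\qquad r_0(s)^2=\frac{s\log(ep/s)}{2n}.
\end{equation}
Thus the logarithm in the minimax rate is replaced by a Box--Cox transform. The upper bound holds for the ordinary, untempered marginal posterior and is uniform over all $s$-sparse vectors, however large. The lower bound holds for every way of choosing or averaging $(\lambda,\alpha)$. For $k_1=1/2$, the value in the simulations of \citet{xj17}, condition \eqref{eq:xj} is replaced by the necessary and sufficient condition
\[
s^3p=o(n^4).
\]
For $k_1$ of order $1/\log(ep/s)$ we obtain the exact minimax rate from a prior that has neither point masses nor local scales.

Section~\ref{sec:model} describes the model and Section~\ref{sec:theory} states the results. Section~\ref{sec:remarks} discusses their scope. The appendices contain the proofs.

\section{Hierarchical Model}\label{sec:model}
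Let $Y\mid\beta,\gamma\sim\mathrm N(X\beta,\gamma^{-1}I_n)$, and denote this distribution by $F_{\beta,\gamma}$. Except in Theorem~\ref{thm:precision} the precision is known, as in the consistency theory of \citet{xj17}. We rescale so that $\gamma=1$, and write $F_\beta$ and $E_\beta$ for the corresponding probability and expectation. Given $(\lambda,\alpha)$, the prior is
\[
\nu(\beta\mid\lambda,\alpha)\propto\exp\Big\{-\frac\lambda2\sum_{j=1}^p|\beta_j|^\alpha\Big\},
\]
and the conditional posterior is $Q(\cdot\mid\lambda,\alpha,y)$.

The general model of \citet{xj17} has one penalty parameter per coefficient, but their consistency theorems set all of these equal to one function of $\alpha$. We work in that setting. For $0<k_1<1\le k_2<\infty$ and a scale $\sigma>0$, let
\begin{equation}\label{eq:prior}
\alpha\sim\mathrm{Unif}(k_1,k_2),\qquad\lambda=\frac{2\,\omega(\alpha)}{\alpha\,\sigma^\alpha},
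\end{equation}
where $\omega$ is nondecreasing and $9\le\omega\le\bar\omega$ on $[k_1,k_2]$. The marginal posterior of $\beta$ is denoted by $Q(\cdot\mid y)$. The default is $\omega\equiv9$. The choice of \citet{xj17} is $\lambda=(\sqrt p/\delta)^\alpha$ with $\delta^{-1}=C_nn^{\rho/2}\log n$, which is \eqref{eq:prior} with
\begin{equation}\label{eq:xjprior}
\sigma=(18/k_1)^{1/k_1}\,\delta/\sqrt p,\qquad\omega(\alpha)=(\alpha/2)(18/k_1)^{\alpha/k_1}.
\end{equation}

The lower bound concerns a much larger class. For $k_1\ge0$, a \emph{tuned bridge posterior with floor $k_1$} is any measure of the form
\[
\hat Q(\cdot\mid y)=\int Q(\cdot\mid\lambda,\alpha,y)\,\hat\nu(d\lambda,d\alpha\mid y),
\]
where $\hat\nu$ is a Markov kernel on $\{\lambda>0,\ \alpha>0,\ \alpha\ge k_1\}$. This includes the marginal posterior under every hyperprior on that set. It also includes plug-in posteriors based on empirical Bayes or cross validation.

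\section{Theory}\label{sec:theory}
Let $\Theta_s$ be the set of vectors in $\mathbb R^p$ with at most $s$ nonzero entries, where $1\le s\le p$. We assume that there are constants $0<\kappa\le1\le\Lambda$ and $c_0>0$ such that
\begin{enumerate}
\item[(i)] every column $X_j$ of $X$ satisfies $\|X_j\|\le\Lambda\sqrt n$;
\item[(ii)] the largest singular value of $X$ is at most $\Lambda\sqrt{n+p}$;
\item[(iii)] $\kappa\sqrt n\|v\|\le\|Xv\|\le\Lambda\sqrt n\|v\|$ for $v\in\Theta_d$, whenever $d\le p$ and $d\log(ep/d)\le c_0n$.
\end{enumerate}
These follow from the singular value assumption of \citet{xj17}. If $\log p=o(n)$, they also hold with probability tending to one when the rows of $X$ are independent $\mathrm N(0,\Sigma)$ vectors and the eigenvalues of $\Sigma$ are bounded away from zero and infinity \citep[see][]{v12}.

\subsection{Posterior Contraction}
The first result is a finite sample bound that applies at every scale $\sigma$.

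\begin{theorem}\label{thm:upper}
There are $M,\eps_0>0$, depending only on $\kappa,\Lambda,c_0,\bar\omega$, with the following property. If the prior is \eqref{eq:prior} and $0<\eps\le\eps_0$ satisfies
\begin{equation}\label{eq:cond}
\eps^2\ge e^{2/k_1}p\sigma^2\qquad\text{and}\qquad n\eps^2\ge\frac s{k_1}\Big(\frac{\eps}{\sigma\sqrt s}\Big)^{k_1},
\end{equation}
then
\[
\sup_{\beta^0\in\Theta_s}E_{\beta^0}Q\big(\|\beta-\beta^0\|>M\eps\mid Y\big)\le\frac{k_2}{1-k_1}\,e^{-n\eps^2}.
\]
The conditional posterior given $\alpha=k_1$ satisfies the same bound.
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:upper}.
\end{proof}

The first inequality in \eqref{eq:cond} controls the spread of the posterior over the null coordinates, and the second controls the shrinkage of the signal. Both remain true when $\eps$ is increased. With $k_1=k$, both are equalities at
\begin{equation}\label{eq:tuning}
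\eps_{k,s}^2=\frac{e\,s\,(p/s)^{k/2}}{k\,n},\qquad\sigma_{k,s}=e^{-1/k}\,\frac{\eps_{k,s}}{\sqrt p}.
\end{equation}

\begin{corollary}\label{cor:rate}
Let $0\le k_1<1$ and $k=\max[k_1,1/\{2\log(ep/s)\}]$. Take $\alpha\sim\mathrm{Unif}(k,k_2)$, $\omega\equiv9$ and $\sigma=\sigma_{k,s}$. Then, whenever $4r_{k_1}(s)\le\eps\le\eps_0$,
\[
\sup_{\beta^0\in\Theta_s}E_{\beta^0}Q\big(\|\beta-\beta^0\|>M\eps\mid Y\big)\le\frac{2k_2}{1-k_1}\,e^{-n\eps^2}.
\]
\end{corollary}
\begin{proof}
Given in Appendix~\ref{app:rest}.
\end{proof}

This rate cannot be improved, even by an oracle who chooses $(\lambda,\alpha)$ after seeing the data.

\begin{theorem}\label{thm:lower}
Assume only (i). Let $0\le k_1<1$ and $0<\eps\le r_{k_1}(s)/(200\Lambda)$.
\begin{enumerate}
\item[(a)] For every tuned bridge posterior with floor $k_1$ there is $\beta^0\in\Theta_s$ with $\|\beta^0\|=\eps$ and
\[
E_{\beta^0}\hat Q\big(\|\beta-\beta^0\|>\eps/8\mid Y\big)\ge1/10 .
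\]
\item[(b)] If $(p/s)^{k_1/2}\ge2000$, there is $\beta^0\in\Theta_s$ with $\|\beta^0\|=\eps$ and
\[
E_{\beta^0}\sup_{\lambda>0,\ \alpha\ge k_1}Q\big(\|\beta-\beta^0\|\le\eps/4\mid\lambda,\alpha,Y\big)\le7\exp\Big\{-\frac{s(p/s)^{k_1/2}}{512\,k_1}\Big\}.
\]
\end{enumerate}
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:lower}.
\end{proof}

We have $r_{k_1}(s)^2/r_0(s)^2=(e^x-1)/x$ with $x=(k_1/2)\log(ep/s)$. Hence, when $r_0(s)\to0$, the minimax rate is attainable exactly when $k_1\log(ep/s)$ is bounded.

\subsection{Posterior Consistency}
Now let the design, $p=p_n$, $s=s_n$ and the prior depend on $n$, with $k_2$ and the constants in (i)--(iii) held fixed. Put $B_{n,\epsilon}=\{\beta:\|\beta-\beta^0_n\|>\epsilon\}$.

\begin{theorem}\label{thm:consistency}
Let $k_{1n}\ge0$ and $\sup_nk_{1n}<1$. The following are equivalent.
\begin{enumerate}
\item[(a)] $r_{k_{1n}}(s_n)\to0$.
\item[(b)] Under the priors of Corollary~\ref{cor:rate}, $Q_n(B_{n,\epsilon}\mid Y_n)\to0$ almost surely, for every $\epsilon>0$ and every sequence $\beta_n^0\in\Theta_{s_n}$.
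\item[(c)] Some sequence of tuned bridge posteriors with floors $k_{1n}$ satisfies $\hat Q_n(B_{n,\epsilon}\mid Y_n)\to0$ in probability, for every $\epsilon>0$ and every sequence $\beta^0_n\in\Theta_{s_n}$ with $\|\beta_n^0\|\le1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:rest}.
\end{proof}

For fixed $k_1>0$, statement (a) reads $s_n^{1-k_1/2}p_n^{k_1/2}=o(n)$. Theorem~\ref{thm:upper} also strengthens the result of \citet{xj17} without any change to their prior.

\begin{corollary}\label{cor:xj}
Fix $0<k_1<1$. Let $\alpha\sim\mathrm{Unif}(k_1,k_2)$ and $\lambda=(\sqrt{p_n}/\delta_n)^\alpha$ with $\delta_n\to0$. If
\begin{equation}\label{eq:xjnew}
s_n\Big(\frac{p_n}{s_n\delta_n^2}\Big)^{k_1/2}=o(n),
\end{equation}
then $Q_n(B_{n,\epsilon}\mid Y_n)\to0$ almost surely, for every $\epsilon>0$ and every sequence $\beta^0_n\in\Theta_{s_n}$.
\end{corollary}
\begin{proof}
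Given in Appendix~\ref{app:rest}.
\end{proof}

For large $n$ the left side of \eqref{eq:xjnew} is at most $(s_np_n)^{1/2}/\delta_n$. With $\delta_n^{-1}=C_nn^{\rho/2}\log n$, it is therefore $o(n)$ under \eqref{eq:xj} and their condition $C_n^2=o(n)$. By letting $\delta_n$ tend to zero slowly enough, one covers the whole range in Theorem~\ref{thm:consistency}(a). That range includes completely dense signals when $p_n=o(n)$.

\subsection{Unknown Sparsity and Precision}
The scale $\sigma_{k_1,1}$ does not involve $s$, and with it \eqref{eq:cond} holds at $\eps=\sqrt s\,\eps_{k_1,1}$ for every $s$. In particular, if
\begin{equation}\label{eq:default}
k_1=\frac1{2\log(ep)},\qquad\omega\equiv9,\qquad\sigma=\sigma_{k_1,1},
\end{equation}
then $\eps_{k_1,1}^2\le7\log(ep)/n$. This single prior gives the rate $\{s\log(ep)/n\}^{1/2}$ uniformly over $\Theta_s$ whenever $s\log(ep)=o(n)$, which is minimax if $s\le p^{1-c}$ for a fixed $c>0$. The exact rate \eqref{eq:rate} can be reached for all $s$ at once by selecting the hyperparameters with the method of \citet{l91}.

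\begin{theorem}\label{thm:adapt}
Let $0\le k_1<1$. There is a tuned bridge posterior with floor $k_1$, not depending on $s$, such that for every $s$ with $8r_{k_1}(s)\le\eps_0$,
\[
\sup_{\beta^0\in\Theta_s}E_{\beta^0}\hat Q\big(\|\beta-\beta^0\|>24M\,r_{k_1}(s)\mid Y\big)\le\frac{k_2}{1-k_1}\,p^{-4}.
\]
\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:rest}.
\end{proof}

Finally, let $\gamma$ have a fixed gamma prior, independent of $(\alpha,\beta)$. We measure $Y$ and $X$ in units in which the true precision is one.

\begin{theorem}\label{thm:precision}
With this prior on $\gamma$, and after reducing $\eps_0$, suppose that $\eps\le\eps_0$ satisfies \eqref{eq:cond} and $n\eps^2\ge\log n$. If $\beta^0\in\Theta_s$ and
\begin{equation}\label{eq:size}
k_1^{-1}\sum_{j}|\beta_j^0/\sigma|^{k_1}\le n/(30e\bar\omega),
\end{equation}
then $E_{\beta^0}Q(\|\beta-\beta^0\|>M\eps\mid Y)\le Ck_2(1-k_1)^{-1}e^{-n\eps^2}$, where $C$ depends only on the prior for $\gamma$.
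\end{theorem}
\begin{proof}
Given in Appendix~\ref{app:upper}.
\end{proof}

Under \eqref{eq:default}, condition \eqref{eq:size} holds for large $n$ if $p\ge n$, $s\log p=o(n)$ and $\max_j|\beta_j^0|$ is at most a fixed power of $p$. These are the growth conditions of \citet{sl23}.

\section{Final Remarks}\label{sec:remarks}
The worst-case accuracy of a well-tuned bridge posterior is governed by the smallest exponent it may use. Averaging over larger exponents costs nothing in the rate, while any fixed positive floor costs a power of $p/s$. This suggests letting $k_1$ decrease with the dimension, as in \eqref{eq:default}.

The results have three limitations. First, they concern a common $\lambda$. Independent gamma priors on coordinatewise penalties produce polynomial tails, and Theorem~\ref{thm:lower} does not apply to them. Second, we use upper as well as lower bounds on the singular values of submatrices of $X$, whereas \citet{sl23} need only bounded covariates and the lower bounds. Third, Theorem~\ref{thm:adapt} selects its hyperparameters from the data. We have not determined whether a hyperprior can attain \eqref{eq:rate} for all $s$ at once, uniformly over unbounded signals.

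\appendix

\section{Proofs of Theorems \ref{thm:upper} and \ref{thm:precision}}\label{app:upper}
We first record some facts that are also needed in Appendix~\ref{app:lower}. Let $\xi_\alpha$ have density
\[
\phi_\alpha(z)=c_\alpha\exp\Big\{-\frac{|z|^\alpha-1}\alpha\Big\},\qquad c_\alpha=\frac{(e\alpha)^{-1/\alpha}}{2\Gamma(1+1/\alpha)} .
\]
The function $(|z|^\alpha-1)/\alpha$ is nondecreasing in $\alpha$. The digamma function satisfies $\psi(x)<\log x<\psi(1+x)$. Also $\Gamma(1+x)\ge(x/e)^x$ for $x>0$, and $\Gamma(1+x)\le x^x$ for $x\ge1$. It follows that
\begin{equation}\label{eq:c}
c_\alpha\text{ is increasing},\qquad c_\alpha\le\tfrac12,\qquad c_\alpha\ge\tfrac12e^{-1/\alpha}\ \text{ for }\alpha\le1 .
\end{equation}
We have $E|\xi_\alpha|^q=\alpha^{q/\alpha}\Gamma\{(q+1)/\alpha\}/\Gamma(1/\alpha)$ and $\Gamma(3x)/\Gamma(x)=\Gamma(1+3x)/\{3\Gamma(1+x)\}$. The same bounds on $\psi$ therefore give
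\begin{equation}\label{eq:moments}
E|\xi_\alpha|^q\le(q+1)^{q/\alpha}\quad(q>0),\qquad E\xi_\alpha^2\ge1/3 .
\end{equation}

In this appendix write $k=k_1$, $D=n\eps^2$ and $P_\alpha(x)=\omega(\alpha)|x/\sigma|^\alpha/\alpha$. Given $\alpha$, each coefficient has prior density
\[
g_\alpha(x)=\sigma^{-1}c_\alpha\{e\omega(\alpha)\}^{1/\alpha}e^{-P_\alpha(x)} .
\]
For a vector, $P_\alpha$ denotes the sum over coordinates and $g_\alpha$ the product. If $\alpha\le1$, then $P_\alpha$ is subadditive. We write $h_T$ for the vector that agrees with $h$ on $T$ and vanishes elsewhere. Define
\[
t=\max\big\{e^{1/k}\sigma,\ (kn\sigma^k)^{-1/(2-k)}\big\},\qquad L=(t/\sigma)^k/k,\qquad m=\eps^2/t^2 .
\]
Then $nt^2\ge L\ge e/k$ and $\log(t/\sigma)=k^{-1}\log(kL)\le L/e$. Fix $\beta^0\in\Theta_s$. There are two cases.

\emph{Case 1: $nt^2=L$.} The second inequality of \eqref{eq:cond} says that $m\ge s$. Let $S$ be the support of $\beta^0$.

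\emph{Case 2: $nt^2>L$.} Here $t=e^{1/k}\sigma$, and the first inequality of \eqref{eq:cond} says that $m\ge p$. Let $S=\{1,\dots,p\}$.

In both cases $\beta^0$ vanishes off $S$, and
\begin{equation}\label{eq:m}
m\ge\max\{1,\ |S|,\ p\sigma^2/t^2\},\qquad mL\le D .
\end{equation}
In Case 1 we have $mL=D$ and
\begin{equation}\label{eq:nsig}
n\sigma^2\le nt\sigma=k^{-1}(t/\sigma)^{k-1}\le k^{-1}e^{1-1/k}\le1 .
\end{equation}
Since $\log(t/\sigma)\ge1/k$, differentiation shows that
\begin{equation}\label{eq:mono}
\alpha\mapsto|x/\sigma|^\alpha/\alpha\ \text{ is nondecreasing on $[k,\infty)$ whenever }|x|\ge t .
\end{equation}

\begin{lemma}\label{lem:one}
Let $k\le a\le\alpha\le k_2$ and $a\le1$. Then
\begin{enumerate}
\item[(a)] $\int x^2e^{P_\alpha(x)/2}g_\alpha(x)\,dx\le\sigma^2$;
\item[(b)] $g_\alpha(x)\le e^{2\bar\omega/k}g_a(x)$ for all real $x$;
\item[(c)] $\int_{|x|>t}e^{P_a(x)/2}g_\alpha(x)\,dx\le\sigma^2/t^2$;
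\item[(d)] in Case 1, if $|b|\le nt$, then $\int_{|x|\le t}e^{nx^2+bx}g_\alpha(x)\,dx\le1+e^2(n+b^2)\sigma^2$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) The function $e^{P_\alpha/2}g_\alpha$ is $2^{1/\alpha}$ times the density of $\sigma\{2/\omega(\alpha)\}^{1/\alpha}\xi_\alpha$. By \eqref{eq:moments}, the integral is at most $\sigma^2\{72/\omega(\alpha)^2\}^{1/\alpha}\le\sigma^2$.

(b) By \eqref{eq:c}, $g_\alpha(0)/g_a(0)\le(e\bar\omega)^{1/k}\le e^{\bar\omega/k}$. Since $|z|^\alpha/\alpha\ge|z|^a/a-1/a$ and $\omega$ is nondecreasing, $P_\alpha(x)\ge P_a(x)-\bar\omega/k$.

(c) For $|x|>t$ we have $P_a(x)\le P_\alpha(x)$ by \eqref{eq:mono}, and $1\le x^2/t^2$. Now apply (a).

(d) Let $|x|\le t$. If $\alpha\le1$, then $nt|x|=L|x|/t\le L(|x|/t)^\alpha\le|x/\sigma|^\alpha/\alpha$ by \eqref{eq:mono}. If $\alpha>1$, then $nt|x|\le|x/\sigma|\le1+|x/\sigma|^\alpha/\alpha$ by \eqref{eq:nsig}. In either case
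\[
nx^2+|bx|\le2nt|x|\le2+P_\alpha(x)/2 .
\]
By symmetry we may replace $e^{bx}$ by $\cosh(bx)$ in the integral. The claim follows from (a) and the inequality $e^u\cosh v\le1+(u+v^2)e^{u+|v|}$, valid for $u\ge0$.
\end{proof}

Put $Z=Y-X\beta^0$ and $h=\beta-\beta^0$. The likelihood ratio is $R(\beta)=\exp(Z^TXh-\|Xh\|^2/2)$. The next two lemmas bound the denominator and the numerator of the posterior. Both bounds contain the factor $e^{-P_a(\beta^0)}$, and its cancellation gives uniformity in $\beta^0$. \citet{csv15} used this device, and the argument of Lemma~\ref{lem:den}, for Laplace slabs.

\begin{lemma}\label{lem:den}
For $k\le a\le1$, $0<\gamma\le1$ and every value of $Y$,
\[
\int R(\beta)^\gamma g_a(\beta)\,d\beta\ge\exp\{-P_a(\beta^0)-\Lambda^2D/2\}.
\]
\end{lemma}
\begin{proof}
Subadditivity gives $g_a(\beta^0+h)\ge e^{-P_a(\beta^0)}g_a(h)$. If $h\sim g_a$, then $Eh=0$ and $E\|Xh\|^2\le\Lambda^2np\sigma^2\le\Lambda^2D$, by (i), Lemma~\ref{lem:one}(a) and \eqref{eq:cond}. Jensen's inequality completes the proof.
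\end{proof}

\begin{lemma}\label{lem:num}
Let $A=\Lambda^2/2+3$. There are $M$ and $\eps_0\le1$, depending only on $\kappa,\Lambda,c_0,\bar\omega$, such that the following holds for $\eps\le\eps_0$. There is a set $G\subset\mathbb R^n$ with $F_{\beta^0}(G^c)\le e^{-2D}$ and
\[
\int_{\|\beta-\beta^0\|>M\eps}F_{\beta,\gamma}(G)\,g_\alpha(\beta)\,d\beta\le\exp\{-P_a(\beta^0)-AD\}
\]
whenever $\gamma\ge1/4$, $k\le a\le\alpha\le k_2$ and $a\le k+(1-k)/L$.
\end{lemma}
\begin{proof}
Let $C_1=4\bar\omega/\kappa$, and let $K\ge(C_1+1)^2\Lambda^2$ be a constant to be fixed at the end. Set
\[
M=2K/\kappa,\quad\eps_0^2=\min\{1,c_0/(6K)\},\quad N=\lceil Km\rceil,\quad d=\min\{p,\lfloor3Km\rfloor\}.
\]

\emph{Step 1: the set $G$.} If $d<p$, then $d\ge m\ge p\sigma^2/t^2$, so $\log(ep/d)\le1+2L/e\le2L$. The bound $\log(ep/d)\le2L$ is trivial if $d=p$. Hence $d\log(ep/d)\le6KD\le c_0n$, and (iii) applies to $\Theta_d$. Let $\Pi_T$ be the projection onto the span of the columns indexed by $T$, let $\zeta=6\sqrt{KD}$, and put
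\[
G=\{y:\|\Pi_T(y-X\beta^0)\|\le\zeta\ \text{ for all }|T|\le d\}.
\]
Since $\sqrt d\le2\sqrt{KD}$, Gaussian concentration gives $F_{\beta^0}(G^c)\le\binom pd e^{-8KD}\le e^{-2D}$.

\emph{Step 2: recentering the prior.} Let $\mu$ be the probability density under which the $h_j$ are independent, with density $g_a$ for $j\in S$ and $g_\alpha$ for $j\notin S$. For $j\in S$, use Lemma~\ref{lem:one}(b) and $P_a(\beta_j^0+h_j)\ge P_a(\beta^0_j)-P_a(h_j)$. As $2|S|/k\le2mL/e\le D$, this yields
\begin{equation}\label{eq:recenter}
g_\alpha(\beta^0+h)\le\exp\{\bar\omega D-P_a(\beta^0)+2P_a(h_S)\}\,\mu(h).
\end{equation}

\emph{Step 3: a bound for $P_a(h_S)$.} Split the complement of $S$ into
\[
U=\{j\notin S:|h_j|>t\},\qquad V=\{j\notin S:|h_j|\le t\}.
\]
Both sets are empty in Case 2. Following \citet{crt06} and \citet{c07}, order $U$ by decreasing $|h_j|$ and cut it into blocks $U_1,U_2,\dots$ of size $N$, the last possibly smaller. Let $T=S\cup U_1$, so that $|T|\le d$. Let $u=Xh_T/\|Xh_T\|$, with $u=0$ if $Xh_T=0$, and define
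\[
x_0=\frac{(u^TXh)_+}{\sqrt D},\qquad x_1=\frac{\|Xh_{U\setminus U_1}\|}{\sqrt D},\qquad x_2=\frac{|u^TXh_V|}{\sqrt D}.
\]
Since $\|Xh_T\|=u^TX(h-h_{U\setminus U_1}-h_V)$, assumption (iii) gives
\begin{equation}\label{eq:hT}
\|h_T\|\le\eps(x_0+x_1+x_2)/\kappa .
\end{equation}
By \eqref{eq:mono} and $(a-k)\log(t/\sigma)\le1/e$, we have $9L\le P_a(t)\le2\bar\omega L$. H\"older's inequality, $|S|\le m$ and \eqref{eq:hT} give
\[
P_a(h_S)\le mP_a(t)\,(\|h_T\|/\eps)^a\le\kappa^{-1}mP_a(t)\,(1+x_0+x_2+x_1^a).
\]
The ordering of the blocks implies $\|h_{U_{i+1}}\|^a\le N^{a/2-1}\sum_{j\in U_i}|h_j|^a$. Hence, by (iii) and subadditivity,
\[
x_1^a\le(\Lambda/\eps)^aN^{a/2-1}\sum_{j\in U}|h_j|^a\le\frac{\Lambda}{\sqrt K}\,\frac{P_a(h_U)}{mP_a(t)} .
\]
Because $\sqrt K\ge8\Lambda/\kappa$, we conclude that
\begin{equation}\label{eq:PS}
2P_a(h_S)\le C_1D(1+x_0+x_2)+P_a(h_U)/4 .
\end{equation}

\emph{Step 4: the region $\|h\|>M\eps$.} Let $W=P_a(h_U)/4+D(x_0+x_2)+n\|h_V\|^2/2$, and suppose that $W\le KD$. In Case 1 this gives $9L|U|/4\le KmL$, so $|U|\le N$. Thus in both cases $U\subset T$ and $x_1=0$, and \eqref{eq:hT} gives
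\[
\|h\|^2\le(K^2/\kappa^2+2K)\eps^2\le M^2\eps^2 .
\]
So $W-KD>0$ when $\|h\|>M\eps$. Add this quantity to the right side of \eqref{eq:PS} and put $\theta=(C_1+1)\sqrt D$. On $\{\|h\|>M\eps\}$ we obtain
\begin{equation}\label{eq:bad}
2P_a(h_S)\le(C_1-K)D+\theta(u^TXh)_++\theta|u^TXh_V|+\tfrac12P_a(h_U)+\tfrac n2\|h_V\|^2 .
\end{equation}

\emph{Step 5: the two linear terms.} Let $z=u^TXh$. On $G$ we have $u^T(y-X\beta^0)\le\zeta$, so $F_{\beta,\gamma}(G)\le\exp\{-(z-\zeta)_+^2/8\}$ for $\gamma\ge1/4$. Therefore
\begin{equation}\label{eq:test}
F_{\beta,\gamma}(G)\,e^{\theta z_+}\le e^{\theta\zeta+2\theta^2}.
\end{equation}
Next let $w=X^Tu$, and let $I$ index its $\min(N,p)$ largest entries in absolute value. By (iii), $\|w_I\|\le\Lambda\sqrt n$, and hence $|w_j|\le\Lambda\sqrt{n/N}$ for $j\notin I$. With $b=\theta w_{I^c}$,
\begin{equation}\label{eq:split}
\theta|u^TXh_V|\le\tfrac12\theta^2\Lambda^2+\tfrac n2\|h_V\|^2+|b^Th_V| .
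\end{equation}
Since $D=mnt^2$, each entry satisfies $|b_j|\le(C_1+1)\Lambda nt/\sqrt K\le nt$. In Case 1, assumption (ii), \eqref{eq:nsig} and $p\sigma^2\le\eps^2\le1$ also give $\sigma^2\|b\|^2\le2\theta^2\Lambda^2$.

\emph{Step 6: integration.} It remains to bound
\[
\mathcal I=\int\exp\big\{P_a(h_U)/2+n\|h_V\|^2+|b^Th_V|\big\}\,\mu(h)\,dh .
\]
In Case 2, $\mathcal I=1$. In Case 1, partition the domain according to $U$. For fixed $U$, the vector $b$ is a function of $(h_S,h_U)$ and does not involve $h_V$. Integrate first over $h_V$, using $e^{|x|}\le e^x+e^{-x}$ and Lemma~\ref{lem:one}(d). Then integrate over $h_U$, using Lemma~\ref{lem:one}(c), and over $h_S$. This gives
\[
\mathcal I\le2\exp\{e^2(D+2\theta^2\Lambda^2)\}\sum_U(\sigma^2/t^2)^{|U|}\le2\exp\{e^2(D+2\theta^2\Lambda^2)+D\},
\]
because the sum is at most $\exp(p\sigma^2/t^2)\le e^D$ by \eqref{eq:m}.

Combine this with \eqref{eq:recenter} and \eqref{eq:bad}--\eqref{eq:split}, and recall that $D\ge e$. The integral in the lemma is at most
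\[
\exp\big[-P_a(\beta^0)+\{C_2+6(C_1+1)\sqrt K-K\}D\big],
\]
where $C_2$ depends on $\kappa,\Lambda,\bar\omega$ but not on $K$. Choose $K$ so large that the expression in braces is at most $-A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Let $B=\{\|\beta-\beta^0\|>M\eps\}$. Then
\[
Q(B\mid Y)=\frac{\int_k^{k_2}\int_BR(\beta)g_\alpha(\beta)\,d\beta\,d\alpha}{\int_k^{k_2}\int R(\beta)g_\alpha(\beta)\,d\beta\,d\alpha}.
\]
Put $\eta=(1-k)/L$, $J=(k_2-k)/\eta\ge1$ and $H=\int_k^{k+\eta}e^{-P_a(\beta^0)}\,da$. By Lemma~\ref{lem:den}, the denominator is always at least $He^{-\Lambda^2D/2}$.

For the numerator, note that $E_{\beta^0}\{1_G(Y)R(\beta)\}=F_\beta(G)$. For each $\alpha$ apply Lemma~\ref{lem:num} with $a=k+(\alpha-k)/J$, and change variables from $\alpha$ to $a$. The expectation of the numerator on $G$ is then at most $JHe^{-AD}$. Since $L\le D\le e^D$ and $D\ge e$,
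\[
E_{\beta^0}Q(B\mid Y)\le e^{-2D}+Je^{-3D}\le\frac{2k_2}{1-k}e^{-2D}\le\frac{k_2}{1-k}e^{-D}.
\]
For the conditional posterior, apply both lemmas with $a=\alpha=k$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:precision}]
Reduce $\eps_0$ so that $AD\le n/20$, and note that $n\ge3$. Define $J$ and $H$ as in the previous proof, now with $\eta=(1-k)/(L\log n)$. Then $J\le k_2D^2/(1-k)$ and $\eta\le k/\log n$. By \eqref{eq:size}, $|\beta_j^0/\sigma|^k\le n$, so $|\beta^0_j/\sigma|^a\le e|\beta^0_j/\sigma|^k$ for $a\in[k,k+\eta]$. Hence $P_a(\beta^0)\le n/30$ for such $a$, and $H\ge\eta e^{-n/30}$.

The likelihood ratio of $(\beta,\gamma)$ to $(\beta^0,1)$ is $\gamma^{n/2}e^{(1-\gamma)\|Z\|^2/2}R(\beta)^\gamma$. For $\gamma\in[1-1/n,1]$ it is at least $R(\beta)^\gamma/2$. By Lemma~\ref{lem:den}, the denominator is therefore at least $cn^{-1}He^{-\Lambda^2D/2}$, where $c>0$ depends only on the prior for $\gamma$.

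Let $G'=G\cap\{y:\|y-X\beta^0\|^2\le2n\}$. The Chernoff bound gives $F_{\beta^0}(G'^c)\le e^{-2D}+e^{-n/7}$. For $\gamma<1/4$, Anderson's inequality and the Chernoff bound give $F_{\beta,\gamma}(G')\le\Pr(\chi^2_n\le n/2)\le e^{-n/11}$ for every $\beta$. For $\gamma\ge1/4$ we use Lemma~\ref{lem:num} as before. The expectation of the numerator on $G'$ is thus at most
\[
JHe^{-AD}+(k_2-k)e^{-n/11}\le JH(e^{-AD}+e^{-n/20})\le2JHe^{-AD}.
\]
Hence $E_{\beta^0}Q(B\mid Y)\le e^{-2D}+e^{-n/7}+2c^{-1}nJe^{-3D}$. The theorem follows from $n\le e^D$, $D^2\le e^D$ and $D\le n/7$.
\end{proof}

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
Write $k=k_1$, $\Psi=(p/s)^{k/2}$ and $\ell=\log(ep/s)$.

\begin{proof}[Proof of part (b)]
Let $\Delta=s\Psi/k$. Since $nr_k(s)^2\le\sqrt e\,\Delta$, we have $\Lambda^2n\eps^2\le\Delta/120$. The assumption $\Psi\ge2000$ implies $p\ge2000s$ and
\begin{equation}\label{eq:Delta}
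5^{4/k}\Delta\le p,\qquad p^2/k\le e^{\Delta/60}.
\end{equation}
The first inequality holds because $p/s=\Psi^{2/k}\ge\Psi(625e)^{1/k}\ge\Psi5^{4/k}/k$. For the second, $\Psi\ge260\log\Psi$ gives $\Delta\ge130s\log(p/s)\ge130\log p$, while $1/k\le\Delta/2000\le e^{\Delta/2000}$.

Fix a set $S$ of size $s$, and let $\beta^0$ have entries $\pm\eps/\sqrt s$ on $S$ and zero elsewhere. By averaging over the signs, we can choose them so that $\|X\beta^0\|^2\le\Lambda^2n\eps^2$. Let $B=\{\|\beta-\beta^0\|\le\eps/4\}$. Reparametrize $(\lambda,\alpha)$ so that each coefficient has the prior law of $\tau\xi_\alpha$, with density $\phi_{\alpha,\tau}$. Call this prior \emph{wide} if its variance is at least $v^2=\eps^2/p$, and \emph{narrow} otherwise.

\emph{Wide priors.} Let $\tau'\le\tau$ be the scale at which the variance equals $v^2$. By \eqref{eq:moments} and \eqref{eq:Delta}, the fourth moment of $\tau'\xi_\alpha$ satisfies
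\[
m_4\le9\cdot5^{4/k}v^4\le9\eps^2v^2/\Delta .
\]
Let $W$ have density proportional to $e^{-\Lambda^2nx^2/2}\phi_{\alpha,\tau'}(x)$ on $x>0$. It is stochastically smaller than $|\tau'\xi_\alpha|$, so $EW^4\le m_4$. From $1-x\le e^{-x}\le1$ for $x\ge0$ we also get $EW^2\ge v^2-\Lambda^2nm_4/2\ge v^2/2$.

Under the posterior, given all other coordinates, $|\beta_j|$ has density proportional to
\[
\cosh(bx)\,e^{-\|X_j\|^2x^2/2}\,\phi_{\alpha,\tau}(x),\qquad x>0,
\]
for some real $b$. The ratio of this function to the density of $W$ is nondecreasing. So $|\beta_j|$ is conditionally stochastically larger than $W$, and for $\theta>0$,
\[
E(e^{-\theta\beta_j^2}\mid\beta_{-j},y)\le Ee^{-\theta W^2}\le\exp(-\theta v^2/2+\theta^2m_4/2).
\]
Apply this in turn to the $p-s\ge p/2$ coordinates outside $S$. On $B$ we have $\sum_{j\notin S}\beta_j^2\le\eps^2/16$. Markov's inequality with $\theta=\Delta/(48\eps^2)$ then gives, for every $y$ and every wide prior,
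\begin{equation}\label{eq:wide}
Q(B\mid\lambda,\alpha,y)\le\exp\Big(\frac{\theta\eps^2}{16}-\frac{\theta\eps^2}4+\frac{9\theta^2\eps^4}{2\Delta}\Big)=e^{-\Delta/512}.
\end{equation}

\emph{Narrow priors.} Let $Q_*(y)$ be the supremum of $Q(B\mid\lambda,\alpha,y)$ over narrow priors. For each of them, Jensen's inequality shows that the prior mean of $\exp(y^TX\beta-\|X\beta\|^2/2)$ is at least $e^{-\Lambda^2n\eps^2/2}$. Hence, under the zero signal,
\begin{equation}\label{eq:narrow}
E_0Q_*(Y)\le e^{\Lambda^2n\eps^2/2}\int_B\ \sup_{\text{narrow}}\ \prod_{j=1}^p\phi_{\alpha,\tau}(\beta_j)\,d\beta .
\end{equation}
We bound the supremum by a sum over a grid. By \eqref{eq:c} there are at most $1+p/k\le2p/k$ points $\alpha_i\ge k$ such that every $\alpha\ge k$ has some $\alpha_i\le\alpha$ with $c_\alpha\le e^{1/p}c_{\alpha_i}$. By \eqref{eq:moments} a narrow prior has $\tau\le\sqrt3v$, so $\tau\le\tau_l\le e^{1/p}\tau$ for one of the points $\tau_l=\sqrt3ve^{-l/p}$, $l\ge0$. Since $(|z|^\alpha-1)/\alpha$ is nondecreasing in both $|z|$ and $\alpha$,
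\[
\prod_j\phi_{\alpha,\tau}(\beta_j)\le e^2\prod_j\phi_{\alpha_i,\tau_l}(\beta_j).
\]

Markov's inequality and \eqref{eq:moments} with $q+1=z^k/e$ give
\[
\Pr(|\xi_\alpha|\ge z)\le\exp\{-z^k/(2ek)\}\qquad\text{for }\alpha\ge k\text{ and }z^k\ge2e .
\]
On $B$, at least $3s/4$ of the coordinates in $S$ satisfy $|\beta_j|\ge\eps/(2\sqrt s)$. For $z=\eps/(2\sqrt s\,\tau_l)$ we have $z^k\ge\Psi e^{kl/p}/\sqrt{12}\ge2e$. So the prior with parameters $(\alpha_i,\tau_l)$ gives $B$ probability at most
\[
2^s\exp(-3\Delta e^{kl/p}/76)\le\exp\{-(\Delta/30)(1+kl/p)\}.
\]
The sum of these bounds over $l\ge0$ is at most $\{1+30p/(k\Delta)\}e^{-\Delta/30}\le2pe^{-\Delta/30}$. By \eqref{eq:Delta}, the integral in \eqref{eq:narrow} is therefore at most $4e^2(p^2/k)e^{-\Delta/30}\le30e^{-\Delta/60}$. As $0\le Q_*\le1$, the Cauchy--Schwarz inequality gives
\[
E_{\beta^0}Q_*\le e^{\|X\beta^0\|^2/2}(E_0Q_*)^{1/2}\le6\exp\Big(\frac{3\Lambda^2n\eps^2}4-\frac\Delta{120}\Big)\le6e^{-\Delta/480}.
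\]
Together with \eqref{eq:wide}, this proves (b).
\end{proof}

\begin{proof}[Proof of part (a)]
If $\Psi\ge2000$, then $\Delta\ge2000$ and (a) follows from (b). Otherwise $e^x-1\le xe^x$ gives $nr_k(s)^2\le1650s\ell$, so that $\Lambda^2n\eps^2/2<0.03s\ell$. In this range we use the usual Fano argument.

Draw $\beta^0$ uniformly from the vectors with exactly $s$ nonzero entries, each equal to $\pm\eps/\sqrt s$. Then draw $Y\sim F_{\beta^0}$ and $\tilde\beta\sim\hat Q(\cdot\mid Y)$. Let $q=\Pr(\|\tilde\beta-\beta^0\|\le\eps/8)$, and let $q_0$ be the same probability when instead $Y\sim F_0$ independently of $\beta^0$.

Two possible values of $\beta^0$ in one ball of radius $\eps/8$ share at least $i=\lceil15s/16\rceil$ nonzero entries, including their signs. Since $\binom si\le e^{0.24s}$,
\[
q_0\le\binom si\Big(\frac s{2p}\Big)^i\le e^{-0.4s\ell}.
\]
The Kullback--Leibler divergence between the two joint laws is $E\|X\beta^0\|^2/2\le\Lambda^2n\eps^2/2<0.03s\ell$. If $q>0.9$, the data processing inequality would bound it below by
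\[
q\log(1/q_0)+q\log q+(1-q)\log(1-q)\ge0.36s\ell-0.33\ge0.03s\ell .
\]
Hence $q\le0.9$, and some value of $\beta^0$ has the required property.
\end{proof}

\section{Proofs of the Remaining Results}\label{app:rest}
\begin{proof}[Proof of Corollary~\ref{cor:rate}]
Let $\ell=\log(ep/s)$. If $k=k_1\ge1/(2\ell)$, then $e^{k\ell/2}-1\ge(1-e^{-1/4})e^{k\ell/2}$, so $\eps_{k,s}^2\le13r_{k_1}(s)^2$. If $k=1/(2\ell)$, then $\eps_{k,s}^2\le7s\ell/n\le14r_{k_1}(s)^2$. Thus \eqref{eq:cond} holds, with $k$ in place of $k_1$, for all $\eps\ge4r_{k_1}(s)$. Apply Theorem~\ref{thm:upper} and note that $1-k\ge(1-k_1)/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:consistency} and Corollary~\ref{cor:xj}]
Fix $\epsilon>0$ and let $\eps=\min(\eps_0,\epsilon/M)$. Under (a), Corollary~\ref{cor:rate} gives $E_{\beta_n^0}Q_n(B_{n,\epsilon}\mid Y_n)\le Ce^{-n\eps^2}$ for all large $n$. These bounds are summable, so (b) holds. Clearly (b) implies (c). If (a) fails, then some fixed $\eps'\in(0,1]$ satisfies $\eps'\le r_{k_{1n}}(s_n)/(200\Lambda)$ for infinitely many $n$. Theorem~\ref{thm:lower}(a) then shows that (c) fails at $\epsilon=\eps'/8$.

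For Corollary~\ref{cor:xj}, use the representation \eqref{eq:xjprior}, in which $\bar\omega$ depends only on $k_1$ and $k_2$. For fixed $\eps$ and all large $n$, the first inequality of \eqref{eq:cond} follows from $\delta_n\to0$ and the second from \eqref{eq:xjnew}. Theorem~\ref{thm:upper} again gives summable bounds.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:adapt}]
Let $\varrho_i=2^i\{8\log(ep)/n\}^{1/2}$ for $0\le i\le I$, where $I$ is the last index with $\varrho_I\le\eps_0$. Note that $\varrho_0\le4r_{k_1}(s)$ for every $s$. Let $s_i$ be the largest $s\le p$ with $4r_{k_1}(s)\le\varrho_i$, or $s_i=1$ if there is none. Let $Q_i$ be the posterior of Corollary~\ref{cor:rate} for sparsity $s_i$, and put $\pi_i=e^{-n\varrho_i^2/2}$. Then $\sum_i\pi_i\le2(ep)^{-4}$.

Let $\hat\imath$ be the smallest $i$ for which some $b\in\mathbb R^p$ satisfies
\begin{equation}\label{eq:lepski}
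Q_l(\|\beta-b\|>M\varrho_l\mid Y)\le\pi_l\qquad\text{for all }i\le l\le I,
\end{equation}
with $\hat\imath=I$ if there is no such $i$. Then $\hat Q=Q_{\hat\imath}$ is a tuned bridge posterior with floor $k_1$.

Let $\beta^0\in\Theta_s$, and let $i^*$ be the first index with $\varrho_{i^*}\ge4r_{k_1}(s)$. Then $\varrho_{i^*}\le8r_{k_1}(s)\le\eps_0$, and $s_l\ge s$ for $l\ge i^*$. By Corollary~\ref{cor:rate} and Markov's inequality, \eqref{eq:lepski} holds with $i=i^*$ and $b=\beta^0$ outside an event of probability at most $2k_2(1-k_1)^{-1}\sum_l\pi_l$.

When it holds, $\hat\imath\le i^*$. Let $b$ satisfy \eqref{eq:lepski} for $i=\hat\imath$. The balls of radius $M\varrho_{i^*}$ around $b$ and $\beta^0$ both have $Q_{i^*}$-probability above $1/2$, so $\|b-\beta^0\|\le2M\varrho_{i^*}$. Therefore $\hat Q(\|\beta-\beta^0\|>3M\varrho_{i^*}\mid Y)\le\pi_0$. Adding the two error terms gives the claim.
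\end{proof}

\end{document}
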